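# Graph-Valued Regression: Minimax prediction of unlabelled networks in Graph Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

How well can an unlabelled network be predicted from covariates, and how many networks does it take? We study these questions for the generalized linear regression model in Graph Space, with $n$ nodes, $q$ basis functions, unrestricted coefficients and isotropic Gaussian noise of variance $\sigma^2$. The covariate law is known, and the squared prediction error is capped at $K\sigma^2\log n!$ for a fixed $K>2$. As $n\to\infty$, the minimax error from $k$ networks passes through three phases. If $k\ll q\log n!$ and there are at least $5\log_2 n$ linear regressors, then for some covariate laws no finite accuracy can be guaranteed, even without noise. If $q\log n!\ll k\le (n!)^{o(1)}$, the error is $(2+o(1))\sigma^2\log n!$ for every covariate law. It becomes negligible on this scale once $k/q$ exceeds every power of $n!$. For full rank designs with $k\le(n!)^{o(1)}$ we also find the minimax rate for the fitted values. The global intrinsic least squares estimator attains this rate, but in the middle phase its worst-case fitting risk is asymptotically at least twice the optimum.

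**Keywords:** Graph-valued data; Graph-Valued Regression; Minimax risk; Sample complexity; Quotient spaces

When a population of networks has no common node labelling, each observation is an adjacency matrix known up to a permutation, that is, a point of Graph Space [2]. Calissano, Feragen and Vantini [1] introduced a regression model with values in this space. They fit it by intrinsic least squares, and prove that their Align All and Compute (AAC) algorithm stops at a local minimum. The purpose of the model is prediction, and their theorem leaves open how close any fitted model can come to the network it should predict.

Convergence rates are known for regression with labelled network responses [3]. For unlabelled networks of fixed size, the Fréchet mean has a large-sample theory [4]. However, Fréchet means in quotient spaces are in general inconsistent for the noise-free object [5], and NP-hard to compute [6]. Work on graph alignment determines when the permutations relating two or many correlated random graphs can be recovered [7, 8]. It does not bound the error in the graph itself, which may be estimable when the permutations are not.

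The closest results concern other models. For cyclic shifts of a random signal, Romanov, Bendory and Ordentlich [9] find a transition in sample complexity when the signal energy is $2\sigma^2$ times the logarithm of the group order. For general mixtures of $M$ Gaussians, Regev and Vijayaraghavan [10] show that $\sqrt{\log M}$ is the order of separation needed for learning from $\mathrm{poly}(M)$ samples. Their hard mixtures are not graph orbits. Pananjady, Wainwright and Courtade [11] obtain minimax rates for fitted values when a single permutation shuffles the responses against the covariates.

We show that missing labels have two separate costs, both governed by $\log n!$.

- The first is an error floor of exactly $2\sigma^2\log n!$, to first order. It persists for all sample sizes up to $(n!)^{o(1)}$, a range that includes every exponential in $n$.
- The second is specific to regression. Without noise, order $q$ labelled networks suffice to predict at a new covariate. With at least $5\log_2n$ regressors, order $q\log n!$ unlabelled networks may be needed for any finite accuracy. Once the sample is much larger than this, the floor is attained.

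These are worst-case statistical results, and we make no claim about running time.

The lower bound for the floor combines Cai–Fürer–Immerman gadgets [12], whose robust version is due to [13], with expander-based limited independence [14] and the spikes of height about $\sqrt{2\log n}$ familiar from sparse estimation [15]. The upper bounds use the I-MMSE identity [16], a pinning argument in the spirit of [17], sample compression [18] and leave-one-out leverage bounds [19].

Section 1 fixes notation and Section 2 states the results. Section 3 constructs the two families of networks behind the lower bounds. The theorems are proved in the appendices.

## 1 Graph Space

Let $n\ge3$. The total space $X$ consists either of all real $n\times n$ matrices or of the symmetric ones, with node attributes on the diagonal. It carries the Frobenius norm. The group $T$ of node permutations acts on $X$ by isometries, and Graph Space $X/T$ has the metric
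$$d([x],[x'])=\min_{t\in T}\|tx-x'\|.$$
Throughout,
$$N=\dim X\asymp n^2,\qquad L=\log n!\sim n\log n .$$

Let $e_{uv}$ be the nonnegative symmetric matrix of norm one supported on the entries $(u,v)$ and $(v,u)$. These matrices are orthonormal and $T$ permutes them. To *join* $u$ and $v$ means to add $e_{uv}$. An *integer graph* is an integer combination of the $e_{uv}$. Distinct integer graphs are at distance at least $1$ in $X$.

Let $w$ be a standard Gaussian vector in $X$. Observing $[\theta+\sigma w]$ is equivalent to observing a uniformly random representative of it, whose law is
$$P_\theta=\frac1{n!}\sum_{t\in T}\mathcal N(t\theta,\sigma^2I).$$
We write $\mathrm{TV}$ for total variation distance. By convexity, $\mathrm{TV}(P_\theta,P_{\theta'})\le\|\theta-\theta'\|/(2\sigma)$.

## 2 Minimax Regression for Graph Space

**Definition 1** (Gaussian Generalized Linear Regression Model)**.** Let $\phi=(\phi_0,\dots,\phi_p)$ be continuous basis functions on $\mathbb R^p$ with $\phi_0=1$, and put $q=p+1$. As in [1], for $\beta\in X^q$ set
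$$h_\beta(s)=\sum_{j=0}^p\beta_j\phi_j(s),\qquad f_\beta(s)=[h_\beta(s)].$$
The sample is $(s_i,[x_i])_{i\le k}$, where $x_i=h_\beta(s_i)+\sigma w_i$. The $w_i$ are independent standard Gaussian vectors in $X$, independent of the covariates. Unless stated otherwise, $\sigma>0$.

**Definition 2** (Fitting Risk and Prediction Risk)**.** For fixed $s_1,\dots,s_k$, the *fitting risk* of estimates $\hat f_1,\dots,\hat f_k\in X/T$ is
$$\mathbb E\,\frac1k\sum_{i=1}^kd^2(\hat f_i,f_\beta(s_i)).$$
Its minimax value over $\beta\in X^q$ is denoted by $\mathscr R$.

If instead $s_0,s_1,\dots,s_k$ are independent with law $\lambda$, and no response is observed at $s_0$, the *minimax prediction risk* with cap $K$ is
$$\mathscr P_K=\inf_{\hat f}\sup_\beta\ \mathbb E\min\Big\{K,\ \frac{d^2(\hat f(s_0),f_\beta(s_0))}{\sigma^2L}\Big\}.$$
Estimators may be randomized, may depend on $\sigma$ and $\lambda$, and need not belong to the model.

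A cap is needed even for labelled data, since $\beta$ is unbounded and $\phi(s_0)$ may lie outside the span of the sample.

### 2.1 From fitted values to prediction

**Theorem 1.** *Assume that the design matrix $(\phi_j(s_i))$ has rank $q$.*

*a) For all $n$ and $k$,*
$$\sigma^2\frac{qN}k\ \le\ \mathscr R\ \le\ \sigma^2\Big(\sqrt{qN/k}+\sqrt{2L}\Big)^2 .$$

*b) For every $\varepsilon>0$ there are $c>0$ and $n_0$, depending only on $\varepsilon$, such that $\mathscr R\ge(2-\varepsilon)\sigma^2L$ whenever $n\ge n_0$ and $k\le(n!)^c$.*

Thus, if $n\to\infty$ and $\log k=o(L)$, then $\mathscr R\asymp\sigma^2(qN/k+L)$. For $k\ll qn/\log n$ the risk is asymptotic to the labelled risk $\sigma^2qN/k$. For $k\gg qn/\log n$ it is asymptotic to $2\sigma^2L$.

Our main result is that prediction reaches the same plateau, in general later.

**Theorem 2.** *Fix $K>2$ and let $n\to\infty$, with $p,k,\phi,\lambda$ allowed to depend on $n$.*

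*a) If $k=o(qL)$, $p\ge5\log_2n$ and $\phi_1,\dots,\phi_p$ are the coordinate functions, there are laws $\lambda$ for which $\mathscr P_K\to K$.*

*b) If $k/(qL)\to\infty$ and $\log k=o(L)$, then $\mathscr P_K\to2$ for all $\phi$ and $\lambda$.*

*c) If $\log(k/q)/L\to\infty$, then $\mathscr P_K\to0$ for all $\phi$ and $\lambda$.*

### 2.2 Estimation: intrinsic least squares

The estimator that AAC is designed to find uses neither $\sigma$ nor $\lambda$.

**Theorem 3.** *Let $\hat\beta$ be any measurable global minimizer of $\sum_id^2([x_i],f_\beta(s_i))$.*

*a) For every fixed design and every $\beta$, the fitting risk of $f_{\hat\beta}$ is at most*
$$4\sigma^2\Big(\sqrt{(qN+1)/k}+\sqrt{2L}\Big)^2.$$

*b) For every $\alpha\in(0,1)$ there is $C_\alpha$ such that, for all $\phi,\lambda,\beta$ and all $k\ge C_\alpha qL$,*
$$\mathbb P\big(d^2(f_{\hat\beta}(s_0),f_\beta(s_0))>C_\alpha\sigma^2L\big)\le\alpha .$$

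*c) For every $\varepsilon>0$ there are $c>0$ and $n_0$ such that, for $n\ge n_0$ and every fixed design with $k\le(n!)^c$, the worst-case fitting risk of $f_{\hat\beta}$ is at least $(4-\varepsilon)\sigma^2L$.*

**Remark 1.** On the plateau of Theorem 1, least squares therefore loses an asymptotic factor between $2$ and $4$. The upper bound in Theorem 1 comes from Bayes estimators, which average over alignments where least squares selects one.

By scaling, we take $\sigma=1$ from now on, except in Proposition 5.

## 3 Case Studies

### 3.1 Distant networks with almost the same noisy law

**Proposition 4.** *Let $0<\varepsilon<1/4$ and $J=\lceil1/\varepsilon\rceil$. There is $c>0$ such that, for all large $n$, there exist an integer graph $g$ with stabilizer $T_g$, and $v_1,\dots,v_J\in X$ of common squared norm $V\ge2(1-\varepsilon)^2L$, with the following properties. For every $\Lambda\ge4\sqrt V$ and all $i\ne j$, writing $\theta_j=\Lambda g+v_j$:*

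*i) $\langle tv_i,v_j\rangle\le\varepsilon V$ for all $t\in T_g$;*

*ii) $d^2([\theta_i],[\theta_j])\ge2(1-\varepsilon)V$;*

*iii) $\mathrm{TV}(P_{\theta_i},P_{\theta_j})\le(n!)^{-2c}$.*

The graphs consist of a heavy core and many light leaves. The symmetries of the core hide $j$ unless a linear number of leaves is located, and the noise makes this factorially unlikely.

*Proof.* Fix integers $b\ge2/\varepsilon$ and $\Delta>6\varepsilon^{-2}\log b!$. Then fix an integer $R$ so large that $\Delta R>(1-\varepsilon)S$, where $S=3b+\Delta(b^3+b+R)$. Put
$$\nu=\lfloor n/S\rfloor,\qquad m=\Delta\nu,\qquad \ell=\lfloor(24e\Delta)^{-2}\nu\rfloor .$$
For large $n$ we have $Rm\ge(1-\varepsilon)n$ and $\ell\asymp n$. Implied constants in this proof depend on $\varepsilon$.

*The wiring.* Take three groups of $\nu$ *inputs*. Let each of $m$ *gates* read one input from each group, chosen independently and uniformly. If a set of $a$ gates reads no input exactly once, then in each group at least $a/2$ of its choices repeat an earlier one. The probability that such a set exists with $1\le a\le\ell$ is at most
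$$\sum_{a=1}^{\ell}\binom ma\Big(2^a(a/\nu)^{a/2}\Big)^3\le\sum_{a=1}^\ell\Big(8e\Delta\sqrt{a/\nu}\Big)^a\le\frac12 .$$
Fix a wiring with no such set. For $u$ uniform in $\mathbb Z_b^{3\nu}$, let $z_\gamma(u)$ be the sum of the three coordinates read by gate $\gamma$. Removing, one at a time, a gate that has an input of its own shows that

$$\text{any $\ell$ of the variables $z_\gamma(u)$ are independent and uniform.}\tag{1}$$

*The core.* Each input gets a block of $b$ nodes indexed by $\mathbb Z_b$. Each gate $\gamma$ gets a block of nodes $(\gamma,a_1,a_2,a_3)$ and a block of *output nodes* $(\gamma,a)$, with $a,a_1,a_2,a_3\in\mathbb Z_b$. Join $(\gamma,a_1,a_2,a_3)$ to the nodes $a_1,a_2,a_3$ of its three input blocks respectively, and to $(\gamma,a_1+a_2+a_3)$. Give each block its own positive integer node attribute. The remaining nodes, of which there are at least $Rm$, are isolated and have attribute zero. This defines $g$.

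An element of $T_g$ preserves every block, and its action on the core is determined by its action on the input nodes. There are thus at most $(b!)^{3\nu}$ such actions. They include translation by any $u\in\mathbb Z_b^{3\nu}$, which shifts the output block of $\gamma$ by $z_\gamma(u)$.

*The leaves.* Assign $R$ of the isolated nodes to each gate, and call them leaves. Let $\rho^2=2(1-\varepsilon)\log n$. For $\omega\in\mathbb Z_b^m$, let $v_\omega$ be $\rho$ times the graph that joins the leaves of each $\gamma$ to $(\gamma,\omega_\gamma)$. Then $V=Rm\rho^2\ge2(1-\varepsilon)^2L$. For $t\in T_g$,
$$\langle tv_\omega,v_{\omega'}\rangle\le R\rho^2\,\#\{\gamma:\ t(\gamma,\omega_\gamma)=(\gamma,\omega'_\gamma)\}.$$
For independent uniform $\omega,\omega'$ the count is $\mathrm{Bin}(m,1/b)$, and exceeds $\varepsilon m$ with probability at most $e^{-\varepsilon^2m/2}$. Since $J^2(b!)^{3\nu}e^{-\varepsilon^2m/2}\to0$, some $J$ words satisfy i).

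For $t\in T_g$, i) gives $\|t\theta_i-\theta_j\|^2\ge2(1-\varepsilon)V$. For $t\notin T_g$ we have $\|t\theta_i-\theta_j\|\ge\Lambda-2\sqrt V\ge2\sqrt V$. This proves ii).

*Total variation.* Apply to $\Lambda g+v_\omega$ a uniform translation $u$ and an independent uniform permutation $\pi$ of the leaves, and add noise. Call the resulting law $Q_\omega$. A further uniform relabelling turns $Q_\omega$ into $P_{\Lambda g+v_\omega}$, so it suffices to bound $\mathrm{TV}(Q_\omega,Q_{\omega'})$.

Take $\mathcal N(\Lambda g,I)$ as reference measure and write its points as $\Lambda g+w$. For a leaf $i$ and an output node $o$ put
$$\xi_{io}=\exp\big(\rho\langle w,e_{io}\rangle-\rho^2/2\big)-1 .$$
Under the reference measure these variables are i.i.d. and centred, with $\mathbb E|\xi|\le2$. Let $o_i=(\gamma,\omega_\gamma+z_\gamma(u))$, where $\gamma$ is the gate of leaf $i$. The density of $Q_\omega$ is
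$$\mathbb E_{u,\pi}\prod_i(1+\xi_{\pi(i)o_i})=\sum_A\mathbb E_{u,\pi}\prod_{i\in A}\xi_{\pi(i)o_i},$$
where $A$ runs over sets of leaves. By (1), a term whose leaves belong to at most $\ell$ gates does not depend on $\omega$.

In any other term, choose $A'\subset A$ consisting of $\ell$ leaves of distinct gates. Condition on $u$ and on the values of $\pi$ outside $A'$. The remaining average is
$$\frac{\mathrm{per}_\ell}{\ell!}\prod_{i\in A\setminus A'}\xi_{\pi(i)o_i},$$
where $\mathrm{per}_\ell$ is the permanent of an $\ell\times\ell$ array of independent copies of $\xi$, independent of the other factors. There are at most $2^n$ terms, so
$$\mathrm{TV}(Q_\omega,Q_{\omega'})\le4^n\,\mathbb E|\mathrm{per}_\ell|/\ell!\,.\tag{2}$$

Let $1/r=1-\varepsilon/2$, so that $1<r<2$. The von Bahr–Esseen inequality [20] states that $\mathbb E|\sum U_i|^r\le2\sum\mathbb E|U_i|^r$ for independent centred $U_i$. Expanding the permanent along its first row, and conditioning on the other rows, gives
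$$\mathbb E|\mathrm{per}_\ell|^r\le2\ell\,\mathbb E|\xi|^r\,\mathbb E|\mathrm{per}_{\ell-1}|^r .$$
Moreover $\mathbb E|\xi|^r\le1+\mathbb E(1+\xi)^r\le2e^{r(r-1)\rho^2/2}$. As $\log\ell!=\ell\log n+O(n)$,
$$\frac{\mathbb E|\mathrm{per}_\ell|}{\ell!}\le4^\ell(\ell!)^{1/r-1}e^{(r-1)\ell\rho^2/2}=\exp\Big(-\frac{(r-1)\varepsilon}2\,\ell\log n+O(n)\Big).$$
Together with (2) and $\ell\asymp n$, this proves iii). □

### 3.2 A linear model that reveals a few bits per network

**Proposition 5.** *There are absolute constants $C$ and $n_0$ with the following property. Let $n\ge n_0$, $p\ge5\log_2n$ and $k\ge1$, and let $\phi_1,\dots,\phi_p$ be the coordinate functions. There is a law $\lambda$ on $\{0,1\}^p$ such that, for every $\sigma\ge0$, every $\rho>0$ and every predictor,*
$$\sup_\beta\mathbb P\big(d(\hat f(s_0),f_\beta(s_0))>\rho\big)\ge1-C\sqrt{\frac k{qL}}-\frac C{\log n}.$$

By contrast, with labels and without noise, least squares predicts exactly with probability at least $1-q/(k+1)$.

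*Proof.* We may assume $k\le qL$. Let $D$ be the largest integer with $3\cdot4^D\le n$, and let $b=\min\{D,\lceil\sqrt{qL/k}\,\rceil\}$. Fix $\lfloor D/b\rfloor$ disjoint subsets of $\{1,\dots,D\}$ of size $b$, called *windows*.

*The nodes.* For each binary word $v$ of length at most $D$, take a *tree block* of nodes $(v,z)$, $z\in\mathbb F_2^D$. The block is *terminal* if $v$ has length $D$. For each $j\le D$ take a block of two *keys* $(j,0),(j,1)$. This uses at most $3\cdot4^D$ nodes, and the others stay isolated.

*The coefficients.* The intercept gives each block its own positive even attribute, and marks the node $(\emptyset,0)$. To *mark* a node means to add $1$ to its attribute. There are three kinds of regressors, and any regressor left over has coefficient zero.

- There are $4D$ *switches*, indexed by $j\le D$ and two bits $a_j,u_j$. The coefficient joins $(v,z)$ to $(va_j,z+u_j\mathbf 1_j)$, for all $z$ and all $v$ of length $j-1$. Here $\mathbf 1_j$ is the $j$-th unit vector of $\mathbb F_2^D$.
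- There is one *selector* for each window $W$. Its coefficient marks the keys $(j,1)$, $j\in W$.
- There are $p-5D\ge p/2$ *memories*. Memory $i$ holds a permutation $\pi_{i,v}$ of $\mathbb F_2^D$ for each terminal $v$. Its coefficient joins $(v,z)$ to the keys $(j,\pi_{i,v}(z)_j)$, $j\le D$.

A *query* $(i,a,u,W)$, with $a,u\in\{0,1\}^D$, is the covariate vector that turns on memory $i$, the $D$ switches $(j,a_j,u_j)$ and selector $W$. Its *answer* is the restriction of $\pi_{i,a}(u)$ to $W$, a string of $b$ bits. Let $\lambda$ be uniform on the queries. Their number satisfies
$$m=(p-5D)\,4^D\lfloor D/b\rfloor\ge c'qL/b$$
for an absolute constant $c'>0$.

We claim that, at a fixed query, two memory contents $\pi,\pi'$ give isomorphic graphs if and only if they give the same answer.

Each non-terminal tree block is perfectly matched to exactly one of its two children. The switch edges therefore partition the tree blocks into paths, possibly single nodes, each ending in a terminal block. Paths that end in the same block pass through the same blocks. The path starting at the marked root node ends at $(a,u)$.

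An isomorphism preserves blocks and marks. It thus fixes $(a,u)$ and each marked key, and the answer can be read from their adjacencies.

Conversely, suppose the answers agree, so that $\zeta=\pi_{i,a}(u)+\pi'_{i,a}(u)$ vanishes on $W$. Swap the two keys of block $j$ whenever $\zeta_j=1$. Send each terminal node $(v,z)$ to the node $(v,z')$ with $\pi'_{i,v}(z')=\pi_{i,v}(z)+\zeta$, and carry its path along. This map preserves blocks and edges. It fixes the marked keys and the path ending at $(a,u)$, so it preserves marks. The claim follows.

Multiply all coefficients by $3\rho$. At a given query, different answers now give graphs at distance at least $3\rho$. A prediction within $\rho$ therefore determines the answer.

Draw the $(p-5D)2^D$ permutations independently and uniformly, and let $\omega$ be the list of all $m$ answers. Each permutation has entropy at least $2^D(D\log2-1)$. Discarding the bits outside the windows leaves
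$$H(\omega)\ge m(b\log2-1).$$
By the claim, the sample depends on the memories only through $k$ answers. Hence $H(\omega\mid\text{sample})\ge H(\omega)-kb\log2$. By subadditivity, the answer at $s_0$ has entropy at least $(1-k/m)\,b\log2-1$ given $s_0$ and the sample. Fano's inequality shows that any guess of it is wrong with probability at least $1-k/m-3/b$. The choice of $b$ gives the result. □

## 4 Conclusion and Further Development

For Gaussian graph-valued regression, the entropy $\log n!$ of the missing labels sets both the attainable accuracy and, when $p\ge5\log_2n$, the worst-case number of networks needed for prediction. In particular, correcting the inconsistency of intrinsic least squares cannot improve its worst-case fitting rate at any sample size $(n!)^{o(1)}$. It can improve the constant.

Several questions remain. We have not determined the risk when $k$ is a fixed power of $n!$, the start of the prediction plateau for fewer than $5\log_2n$ regressors, or the exact constant of least squares. The hard networks are highly structured, and smaller parameter classes may have smaller risks. Finally, Theorem 3 concerns the global minimizer, while AAC is only known to reach a local one.

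## A Proof of Theorem 1

Write $y_i=t_ix_i$, where the $t_i$ are independent and uniform in $T$. Observing the $y_i$ is equivalent to observing the $[x_i]$.

We use the minimax theorem in the following form [21, Chapter 2]. Suppose the model is dominated, the decision space is compact and metrizable, and the loss is nonnegative and lower semicontinuous in the decision. Then the minimax risk of randomized rules is the supremum of the Bayes risks over finitely supported priors. We apply this after adding a point at infinity to $X/T$. A decision at infinity has the largest possible loss, so it can be replaced by any graph.

The upper bound in a) then follows from the next lemma, since $d$ is at most the distance between any two representatives.

**Lemma 6.** *Fix any $s_1,\dots,s_l$ and a finitely supported prior on $\beta$. Let $\mu=(t_ih_\beta(s_i))_{i\le l}$ and $y=(y_i)_{i\le l}$. Then*
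$$\mathbb E\|\mu-\mathbb E[\mu\mid y]\|^2\le\big(\sqrt{qN}+\sqrt{2lL}\big)^2 .$$

*Lower bound in a).* Let $g=\mathrm{diag}(1,\dots,n)$ and $\Lambda>6\rho>0$. Restrict to models $h_\beta=\Lambda g+h_{\beta'}$ with $\sum_i\|h_{\beta'}(s_i)\|^2\le\rho^2$. Given $\hat f_i$, take its representative nearest to $\Lambda g$ and project it onto the ball of radius $\rho$ around $\Lambda g$.

The Euclidean error of the result is at most $d(\hat f_i,f_\beta(s_i))$. This is clear if that distance is at least $2\rho$. Otherwise the representative nearest to $h_\beta(s_i)$ lies within $3\rho$ of $\Lambda g$, while all others are at distance at least $\Lambda-3\rho>3\rho$. It is therefore the one selected, and projection does not increase its error.

So $k\mathscr R$ is at least the minimax risk for a normal mean in a ball of radius $\rho$ in $\mathbb R^{qN}$. This tends to $qN$ as $\rho\to\infty$.

*Part b).* Use the constant models $h_\beta\equiv\theta_j$ of Proposition 4. We claim that every $z\in X/T$ satisfies
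$$\frac1J\sum_{j=1}^J\min\{d^2(z,[\theta_j]),2L\}\ge2(1-\varepsilon)^4L.\tag{3}$$
Suppose that $J'\ge1$ of the squared distances are below $2L$, since otherwise (3) is clear. Align these graphs to a representative $x$ of $z$, obtaining points $a_j$. Then
$$\sum_j\|a_j-x\|^2\ge\frac1{2J'}\sum_{i,j}\|a_i-a_j\|^2\ge(J'-1)\cdot2(1-\varepsilon)^3L .$$
Adding the other $J-J'$ terms gives (3).

For $k\le(n!)^c$, the measure $Q=\min_jP_{\theta_j}^{\otimes k}$ has mass at least $1-J(n!)^{-c}$. Integrating (3) against $Q$, with $z=\hat f_i$, bounds the average of the $J$ risks from below. Since $\varepsilon$ is arbitrary, b) follows. □

*Proof of Lemma 6.* Let $m(\tau)$ be the minimum mean squared error for $\mu$ given $\sqrt\tau\mu+w$, with $w$ an independent standard Gaussian vector. Let $m'(\tau)$ be the same error when $\mathbf t=(t_i)_{i\le l}$ is also given. The I-MMSE identity [16] states that $I(\mu;y)=\frac12\int_0^1m(\tau)\,d\tau$. Subtracting its version conditional on $\mathbf t$ gives
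$$\int_0^1(m-m')\,d\tau=2I(\mathbf t;y)\le2lL .$$
The integrand is nonnegative, and $m(\tau)\ge R:=m(1)$. Given $\mathbf t$, the vector $\mu$ lies in a known subspace of dimension at most $qN$, so $m'(\tau)\le qN/\tau$. If $R\le qN$ there is nothing to prove. Otherwise
$$2lL\ge\int_{qN/R}^1\Big(R-\frac{qN}\tau\Big)d\tau=R-qN-qN\log\frac R{qN}\ge\big(\sqrt R-\sqrt{qN}\big)^2,$$
where we used $\log x\le2(\sqrt x-1)$. □

## B Proof of Theorem 2

Part a) is Proposition 5 with $\rho^2=KL$. The lower bound in b) follows from (3) exactly as above, because the covariates carry no information in a constant model.

For the upper bounds, the minimax theorem allows us to fix a finitely supported prior, provided that our estimates do not depend on it. We use two lemmas, proved at the end.

**Lemma 7.** *Let $0<\kappa\le1$, and let $s,s_1,\dots,s_j$ be independent with law $\lambda$. With probability at least $1-2q/(\kappa j)$, one can write $\phi(s)=\sum_{i\le j}c_i\phi(s_i)$ with $\sum_ic_i^2\le\kappa$.*

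**Lemma 8.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that $d^2([\theta],[\theta'])\ge\varepsilon L$ implies $\mathrm{TV}(P_\theta,P_{\theta'})\ge(n!)^{-C_\varepsilon}$.*

The plan is to reveal a few of the permutations in the analysis. These are enough to stabilize the posterior mean, yet they hardly change the predictive law of the next network.

Put $\theta_i=h_\beta(s_i)$. For $j\le l$, let $\mathscr F_{j,l}$ be generated by all the covariates, by $y_1,\dots,y_l$ and by $t_1,\dots,t_j$. Let $l_0=\lfloor k/2\rfloor$. Our predictors use only the first $l$ observations, for some $l_0\le l<2l_0$, so we may treat $s_{l+1}$ as the new covariate. Write $\theta=\theta_{l+1}$. By the chain rule, the quantities $\iota(j,l)=I(t_1,\dots,t_j;\,y_{l+1}\mid\mathscr F_{0,l})$ satisfy
$$\sum_{l=l_0}^{2l_0-1}\iota(j,l)\le jL\qquad(j\le l_0).\tag{4}$$

*Upper bound in b).* Let $r=\sqrt{qN/l_0}+\sqrt{2L}$. Since $k\gg qL$ and $N=o(L^2)$, we have $r^2/L\to2$. Lemma 6 and exchangeability give
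$$\mathbb E\big\|t_i\theta_i-\mathbb E[t_i\theta_i\mid\mathscr F_{0,l}]\big\|^2\le r^2\qquad(i\le l,\ l\ge l_0).\tag{5}$$

Fix $\eta\in(0,1)$, and put $j_0=\lceil q/\eta\rceil$ and $j_1=\lceil j_0/\eta^2\rceil$. For large $n$ we have $j_0+j_1\le l_0$. For $j\ge j_0$ define
$$M(j,l)=\sum_{i\le j_0}\mathbb E\big\|\theta_i-\mathbb E[\theta_i\mid\mathscr F_{j,l}]\big\|^2 .$$
The permutations $t_i$ with $i\le j_0$ are $\mathscr F_{j,l}$-measurable, so (5) gives $M(j,l)\le j_0r^2$.

Let $\mathscr F^+$ be $\mathscr F_{j,l}$ enlarged by $(y_{l+1},t_{l+1})$. Exchanging the indices $j+1$ and $l+1$ turns $\mathscr F^+$ into $\mathscr F_{j+1,l+1}$ and leaves $\theta_1,\dots,\theta_{j_0}$ unchanged. Hence
$$\delta(j,l):=\sum_{i\le j_0}\mathbb E\big\|\mathbb E[\theta_i\mid\mathscr F^+]-\mathbb E[\theta_i\mid\mathscr F_{j,l}]\big\|^2=M(j,l)-M(j+1,l+1).$$

Average over the rectangle $j_0\le j<j_0+j_1$, $l_0\le l<2l_0$. The sum of $\delta$ telescopes along at most $2l_0$ diagonals, so its average is at most $2j_0r^2/j_1\le2\eta^2r^2$. By (4), the average of $\iota$ is at most $2j_1L/l_0$. We can therefore fix $(j,l)$ with
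$$\delta\le4\eta^2r^2,\qquad\iota\le4j_1L/l_0=o(1).\tag{6}$$

Let $\mathscr A$ be the event of Lemma 7 for $s_{l+1},s_1,\dots,s_{j_0}$, with $\kappa=1$. It depends only on the covariates and has probability at least $1-2\eta$. Write $\|U\|_{\mathscr A}^2=\mathbb E[1_{\mathscr A}\|U\|^2]$, and put $\bar\theta=\mathbb E[\theta\mid\mathscr F_{j,l}]$ and $\bar\theta^+=\mathbb E[\theta\mid\mathscr F^+]$. On $\mathscr A$ we have $\theta=\sum_{i\le j_0}c_i\theta_i$, so Cauchy–Schwarz gives $\|\bar\theta^+-\bar\theta\|_{\mathscr A}^2\le\delta$.

Let $\hat\mu(y_{l+1})=\mathbb E[t_{l+1}\theta\mid\mathscr F_{0,l+1}]$, where the notation suppresses the dependence on $\mathscr F_{0,l}$. The vector $a=t_{l+1}^{-1}\hat\mu(y_{l+1})$ is $\mathscr F^+$-measurable, so by (5),
$$\|a-\bar\theta^+\|_{\mathscr A}^2+\|\theta-\bar\theta^+\|_{\mathscr A}^2=\|a-\theta\|_{\mathscr A}^2\le r^2 .$$
Draw $\theta'$ from the law of $\theta$ given $\mathscr F_{j,l}$, conditionally independently of everything else. Replacing $\bar\theta^+$ by $\bar\theta$ changes each of the two norms on the left by at most $\sqrt\delta$. Therefore
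$$\|a-\theta'\|_{\mathscr A}^2=\|a-\bar\theta\|_{\mathscr A}^2+\|\theta-\bar\theta\|_{\mathscr A}^2\le(r+\sqrt{2\delta})^2,$$
and so
$$\mathbb E\min\Big\{K,\frac{d^2([\hat\mu(y_{l+1})],[\theta'])}L\Big\}\le(1+3\eta)^2\frac{r^2}L+2K\eta.\tag{7}$$

We now define the predictor. It draws $\tilde y$ from the law of $y_{l+1}$ given $\mathscr F_{0,l}$, and returns $[\hat\mu(\tilde y)]$. This uses neither the permutations nor the new response.

Given $\mathscr F_{0,l}$, the law of $(\tilde y,\theta)$ is the product of the marginals of $(y_{l+1},\theta')$. By data processing, $I(\theta';y_{l+1}\mid\mathscr F_{0,l})\le\iota$. Pinsker's inequality shows that the Bayes risk of the predictor exceeds the left side of (7) by at most $K\sqrt{\iota/2}$. By (6),
$$\limsup\mathscr P_K\le2(1+3\eta)^2+2K\eta .$$
Letting $\eta\to0$ proves b).

*Part c).* Put $\rho=k/q$, $j=\lceil q\rho^{1/2}\rceil$ and $\kappa=\rho^{-1/4}$. By (4), choose $l$ with $\iota(j,l)=O(L\rho^{-1/2})$. Let $Q_j$ and $Q_0$ be the laws of $y_{l+1}$ given $\mathscr F_{j,l}$ and $\mathscr F_{0,l}$.

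The event of Lemma 7 fails with probability at most $2\rho^{-1/4}$. On that event put
$$\check\theta=\sum_{i\le j}c_it_i^{-1}y_i=\theta+\sum_{i\le j}c_iw_i,$$
and elsewhere put $\check\theta=0$. Then
$$\mathbb E\,\mathrm{TV}(P_\theta,P_{\check\theta})\le\tfrac12\sqrt{\kappa N}+2\rho^{-1/4}.$$
Since $\check\theta$ is $\mathscr F_{j,l}$-measurable and $Q_j=\mathbb E[P_\theta\mid\mathscr F_{j,l}]$, convexity gives the same bound for $\mathbb E\,\mathrm{TV}(Q_j,P_{\check\theta})$. Pinsker's inequality gives $\mathbb E\,\mathrm{TV}(Q_j,Q_0)\le\sqrt{\iota/2}$. Altogether, $\mathbb E\,\mathrm{TV}(P_\theta,Q_0)=O(n\rho^{-1/8})$.

Predict $[\tilde\theta]$, where $\tilde\theta$ is drawn from the law of $\theta$ given $\mathscr F_{0,l}$. The triangle inequality through $Q_0$ gives $\mathbb E\,\mathrm{TV}(P_\theta,P_{\tilde\theta})=O(n\rho^{-1/8})$. By Lemma 8 and Markov's inequality,
$$\mathbb P\big(d^2([\tilde\theta],[\theta])\ge\varepsilon L\big)=O\big((n!)^{C_\varepsilon}n\rho^{-1/8}\big)\to0$$
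for every $\varepsilon>0$. This proves c), assuming the two lemmas. □

*Proof of Lemma 7.* Let $H$ be the hat matrix of the $j+1$ feature vectors, with index $0$ for $s$. Its trace is at most $q$, so $\mathbb EH_{00}\le q/(j+1)$. Thus $H_{00}\le\kappa/2$ with the stated probability. In that case $c_i=H_{0i}/(1-H_{00})$ gives a representation of $\phi(s)$, and $\sum c_i^2=H_{00}/(1-H_{00})\le\kappa$. □

*Proof of Lemma 8.* Put $M=n!$. Let $\Delta$ be the difference of the uniform probability measures on the two orbits. It has at most $2M$ atoms $x$, with masses satisfying $\sum_x|\Delta_x|=2$. With $\varphi$ the standard Gaussian density on $X$, define
$$D(\tau)=\Big\|\sum_x\Delta_x\varphi(\cdot-\sqrt\tau x)\Big\|_{L^1},$$
so that $D(1)=2\,\mathrm{TV}(P_\theta,P_{\theta'})$. If $\tau\ge16/\varepsilon$, the test that selects the nearer orbit errs with probability at most $Me^{-\tau\varepsilon L/8}\le1/M$. Hence $D(\tau)\ge1$ for such $\tau$. We show that
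$$D(4\tau/3)\le7M\,D(\tau)^{1/4}.\tag{8}$$
Iterating (8) $j$ times, with $(4/3)^j\ge16/\varepsilon$, gives $1\le(7M)^{4/3}D(1)^{4^{-j}}$, which proves the lemma.

By rescaling the atoms, it suffices to prove (8) for $\tau=1$. We may assume $D:=D(1)\le1$, and $D>0$ because the orbits differ. Put $F(y)=\sum_x\Delta_x\varphi(y-x)$. Two independent observations with precisions $1$ and $1/3$ are equivalent to one with precision $4/3$. So $D(4/3)=\int G$, where
$$G(y)=\int\Big|\sum_x\Delta_x\varphi(y-x)\varphi(y'-x/\sqrt3)\Big|\,dy'\ \le\ S(y):=\sum_x|\Delta_x|\varphi(y-x).$$

Fix an atom $a$ and write $y=a+w$. Cauchy–Schwarz with weight $\varphi(y'-a/\sqrt3)$ gives
$$G(y)^2\le\sum_{x,x'}\Delta_x\Delta_{x'}\varphi(y-x)\varphi(y-x')e^{\langle x-a,x'-a\rangle/3}=\varphi(w)\sum_{x'}\Delta_{x'}\frac{\varphi(w-v)}{\varphi(w+v/3)}F(y+v/3),$$
where $v=x'-a$. The ratio equals $\exp(\frac43\langle w,v\rangle-\frac49\|v\|^2)$.

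For $u\ge0$, let $E_a$ be the set of $w$ such that $\langle w,v\rangle\le u\|v\|$ for all these $v$. On $E_a$ the ratio is at most $e^{u^2}$. The complement of $E_a$ has Gaussian measure at most $2Me^{-u^2/2}$. Another application of Cauchy–Schwarz gives
$$\int_{E_a}G(a+w)\,dw\le\Big(\int_{E_a}\frac{G(a+w)^2}{\varphi(w)}\,dw\Big)^{1/2}\le\sqrt{2D}\,e^{u^2/2}.$$

Now write $G(y)=\sum_a|\Delta_a|\varphi(y-a)G(y)/S(y)$. Bound the term of index $a$ by $G(y)$ when $y-a\in E_a$, and by $|\Delta_a|\varphi(y-a)$ otherwise. This yields
$$\int G\le2M\sqrt{2D}\,e^{u^2/2}+4Me^{-u^2/2}.$$
The choice $e^{u^2/2}=D^{-1/4}$ gives (8). □

## C Proof of Theorem 3

For $\mathbf t\in T^k$ let $U_{\mathbf t}=\{(t_ih_\beta(s_i))_{i\le k}:\beta\in X^q\}$, a subspace of $X^k$ of dimension at most $qN$. Write $\mathbf x=(x_i)=\mu+\mathbf w$, with $\mu\in U_{\mathrm{id}}$. Intrinsic least squares projects $\mathbf x$ onto a nearest subspace $\hat U$ of this family. If $\hat\mu$ is the projection, then $f_{\hat\beta}(s_i)=[\hat\mu_i]$.

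*Part a).* From $\|\mathbf x-\hat\mu\|\le\|\mathbf w\|$ we get $\|\hat\mu-\mu\|^2\le2\langle\mathbf w,\hat\mu-\mu\rangle$. Hence $\|\hat\mu-\mu\|\le2\max_{\mathbf t}\|\Pi_{\mathbf t}\mathbf w\|$, where $\Pi_{\mathbf t}$ projects onto $U_{\mathbf t}+\mathbb R\mu$. The expected maximum of $M$ chi-square variables with at most $m$ degrees of freedom is at most $(\sqrt m+\sqrt{2\log M})^2$ [22, Section 2.5]. Take $m=qN+1$ and $\log M=kL$.

*Part b).* We approximate $\hat\beta$ by a fit that depends on few observations. Let $\eta=\alpha/24$ and $j=\lceil q/\eta\rceil$. Let $z_i$ be a representative of $f_\beta(s_i)$ nearest to $h_{\hat\beta}(s_i)$. Reorder the sample uniformly at random. The pairs $(s_i,z_i)$ are then exchangeable given $\hat\beta$, and the covariates are still i.i.d. Since $k\ge qL$ and $N=O(L^2)$, part a) gives
$$\mathbb E\|z_i-h_{\hat\beta}(s_i)\|^2\le r^2:=CL,\tag{9}$$
with $C$ an absolute constant.

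Let $\tilde\beta$ be the minimum-norm ordinary least squares fit to $(s_i,z_i)_{i\le j}$. For $i>j$, consider least squares on the indices $\{1,\dots,j,i\}$, with hat matrix $H$ and residual $e_i$ at $i$. The leave-one-out identity reads
$$e_i=(1-H_{ii})\big(z_i-h_{\tilde\beta}(s_i)\big).$$
Exchangeability and comparison with $\hat\beta$ give $\mathbb E\|e_i\|^2\le r^2$ and $\mathbb P(H_{ii}>1/2)\le2\eta$. Together with (9), this shows that for $i>j$,
$$\mathbb P\big(\|z_i-h_{\tilde\beta}(s_i)\|>2r/\eta\big)\le3\eta,\qquad\mathbb P\big(\|h_{\hat\beta-\tilde\beta}(s_i)\|>3r/\eta\big)\le4\eta.\tag{10}$$
We transfer both bounds to $s_0$. Let $\hat\lambda$ be the empirical law of $s_{j+1},\dots,s_k$.

Given $s_1,\dots,s_j$, the fit $\tilde\beta$ takes at most $(n!)^j$ values. Consider the corresponding sets $\{s:d(f_{\tilde\beta}(s),f_\beta(s))>2r/\eta\}$. By Hoeffding's inequality, the expected maximum of $\lambda-\hat\lambda$ over them is at most $\sqrt{jL/(2(k-j))}$. This is at most $\eta$ when $C_\alpha$ is large. So
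$$\mathbb P\big(d(f_{\tilde\beta}(s_0),f_\beta(s_0))>2r/\eta\big)\le4\eta .$$

Next let $\xi$ be an independent standard Gaussian vector in $X$, and put
$$B=\{s:|\langle\xi,h_{\hat\beta-\tilde\beta}(s)\rangle|>3r/\eta^2\}.$$
By (10) and Chebyshev's inequality, $\mathbb E\hat\lambda(B)\le5\eta$. The set $B$ is the preimage under $\phi$ of a union of two half-spaces of $\mathbb R^q$. Such sets have VC dimension $O(q)$, so the expected supremum of $|\lambda-\hat\lambda|$ over them is $O(\sqrt{q/(k-j)})$ [22, Chapter 13]. Hence $\mathbb P(s_0\in B)\le6\eta$ for large $C_\alpha$.

Whenever $\|h_{\hat\beta-\tilde\beta}(s_0)\|>3r/\eta^2$, we have $s_0\in B$ with conditional probability greater than $0.3$. The former event thus has probability at most $20\eta$. By the triangle inequality,
$$\mathbb P\big(d(f_{\hat\beta}(s_0),f_\beta(s_0))>5r/\eta^2\big)\le24\eta=\alpha .$$

*Part c).* Use the constant models of Proposition 4, and suppose first that the truth is $\theta_1$. Then $\mathbf x=\Lambda\mathbf g+\mathbf v+\mathbf w$, where $\mathbf g=(g,\dots,g)$ and $\mathbf v=(v_1,\dots,v_1)$.

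The distance from $\mathbf x$ to $U_{\mathrm{id}}$ does not depend on $\Lambda$, while its distance to any subspace not containing $\mathbf g$ diverges with $\Lambda$. So $\mathbf g\in\hat U$ with probability tending to one as $\Lambda\to\infty$. In that case $\hat\mu=\Lambda\mathbf g+\hat{\mathbf v}$, where $\hat{\mathbf v}$ is the projection of $\mathbf v+\mathbf w$ onto $\hat U$. Comparing with $U_{\mathrm{id}}$, which contains $\mathbf v$, gives
$$\sqrt{kV}+\langle\mathbf w,\mathbf v\rangle/\|\mathbf v\|\le\|\hat{\mathbf v}\|\le\|\mathbf v+\mathbf w\| .$$
Taking $n$ and then $\Lambda$ large, we have with probability at least $1-\varepsilon$ that $\mathbf g\in\hat U$ and
$$(1-\varepsilon)kV\le\|\hat{\mathbf v}\|^2\le\Lambda^2/16 .$$

On this event, a permutation outside $T_g$ leaves $\theta_j$ at distance at least $\Lambda/2\ge\|\hat v_i\|+\sqrt V$ from $\hat\mu_i$. Hence $d([\hat\mu_i],[\theta_j])=\|\hat v_i-\tau_{ij}v_j\|$ for some $\tau_{ij}\in T_g$. By Proposition 4 i), $\|J^{-1}\sum_j\tau_{ij}v_j\|^2\le2\varepsilon V$. Expanding the squares gives
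$$\frac1J\sum_jd^2([\hat\mu_i],[\theta_j])\ge(1-\sqrt{2\varepsilon})\big(\|\hat v_i\|^2+V\big),$$
and therefore
$$\frac1{Jk}\sum_{i,j}d^2(f_{\hat\beta}(s_i),[\theta_j])\ge(1-\sqrt{2\varepsilon})(2-\varepsilon)V.\tag{11}$$

The event (11) depends only on the unlabelled sample. Under $Q=\min_jP_{\theta_j}^{\otimes k}$ it has mass at least $1-\varepsilon-J(n!)^{-c}$. The average of the $J$ fitting risks is at least this mass times the right side of (11). Since $V\ge2(1-\varepsilon)^2L$ and $\varepsilon$ is arbitrary, c) follows. □

## References

[1] A. Calissano, A. Feragen, S. Vantini, Graph-valued regression: prediction of unlabelled networks in a non-Euclidean graph-space, MOX Report, Politecnico di Milano (2021).

[2] B. J. Jain, K. Obermayer, Structure spaces, Journal of Machine Learning Research 10 (2009) 2667–2714.

[3] Y. Zhou, H.-G. Müller, Network regression with graph Laplacians, Journal of Machine Learning Research 23 (2022).

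[4] E. D. Kolaczyk, L. Lin, S. Rosenberg, J. Walters, J. Xu, Averages of unlabeled networks: geometric characterization and asymptotic behavior, The Annals of Statistics 48 (2020) 514–538.

[5] L. Devilliers, S. Allassonnière, A. Trouvé, X. Pennec, Template estimation in computational anatomy: Fréchet means in top and quotient spaces are not consistent, arXiv:1608.03703 (2016).

[6] D. G. Mixon, T. Needham, N. Willey, Certifiably correct Fréchet means in orbit spaces, arXiv:2610.24191 (2026).

[7] Y. Wu, J. Xu, S. H. Yu, Settling the sharp reconstruction thresholds of random graph matching, arXiv:2102.00082 (2021).

[8] B. Even, L. Ganassali, Statistical-computational gap in multiple Gaussian graph alignment, arXiv:2512.00610 (2025).

[9] E. Romanov, T. Bendory, O. Ordentlich, Multi-reference alignment in high dimensions: sample complexity and phase transition, SIAM Journal on Mathematics of Data Science 3 (2021) 494–523.

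[10] O. Regev, A. Vijayaraghavan, On learning mixtures of well-separated Gaussians, arXiv:1710.11592 (2017).

[11] A. Pananjady, M. J. Wainwright, T. A. Courtade, Denoising linear models with permuted data, arXiv:1704.07461 (2017).

[12] J.-Y. Cai, M. Fürer, N. Immerman, An optimal lower bound on the number of variables for graph identification, Combinatorica 12 (1992) 389–410.

[13] R. O'Donnell, J. Wright, C. Wu, Y. Zhou, Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs, in: ACM-SIAM Symposium on Discrete Algorithms, 2014.

[14] A. Siegel, On universal classes of extremely random constant-time hash functions, SIAM Journal on Computing 33 (2004) 505–543.

[15] D. L. Donoho, I. M. Johnstone, J. C. Hoch, A. S. Stern, Maximum entropy and the nearly black object, Journal of the Royal Statistical Society B 54 (1992) 41–81.

[16] D. Guo, S. Shamai, S. Verdú, Mutual information and minimum mean-square error in Gaussian channels, IEEE Transactions on Information Theory 51 (2005) 1261–1282.

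[17] A. Montanari, Estimating random variables from random sparse observations, European Transactions on Telecommunications 19 (2008) 385–403.

[18] N. Littlestone, M. K. Warmuth, Relating data compression and learnability, technical report, University of California, Santa Cruz (1986).

[19] J. Forster, M. K. Warmuth, Relative expected instantaneous loss bounds, Journal of Computer and System Sciences 64 (2002) 76–102.

[20] B. von Bahr, C.-G. Esseen, Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$, The Annals of Mathematical Statistics 36 (1965) 299–303.

[21] L. Le Cam, Asymptotic Methods in Statistical Decision Theory, Springer, 1986.

[22] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities: A Nonasymptotic Theory of Independence, Oxford University Press, 2013.
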